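# The Entropy Limit of Annealed Importance Sampling with Metropolis Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed importance sampling can be tuned through its intermediate distributions and its transitions. I show how much such tuning can achieve when the transitions are Metropolis updates with symmetric proposals. If the starting distribution is uniform, and the entropy of the target is lower by $\Delta$, then normalized weights of variance $e^W-1$, with $W<\Delta$, require at least $c(\Delta-W)^2/W$ updates, where $c=\min_{t>0}2\sinh(t)/t^2=1.8105\ldots$. This holds for every target, every sequence of positive intermediate densities, and every choice of symmetric proposals, with no assumption about mixing. The bound extends to Gaussian starting distributions, and to hybrid Monte Carlo with fully refreshed momenta and position-independent masses, where each momentum variable drawn counts as $c/2$ further updates. Neither constant can be improved. For $K$ binary spins, a uniform start, and a number of updates of order $K^2$, I also find the asymptotically least variance for every target. The scheme that attains it flips one spin at a time, but uses full knowledge of the target.

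## 1 Introduction

An annealed importance sampler (Neal 1998; Jarzynski 1997) moves a point from a simple distribution toward a target, accumulating a weight that corrects for the failure to reach equilibrium. Its usefulness depends on the variance of this weight. Neal analysed the variance for a target with $K$ independent components, assuming that each transition yields an independent draw, and found that the number of transitions should be proportional to $K$.

That analysis describes one scheme, and does not rule out better ones. The intermediate distributions might be made to couple the components. The proposals might be learned, and move the whole state at once. Nor are independent draws ideal, since negatively correlated transitions can make the fluctuations in successive factors of the weight cancel.

I show here that for Metropolis and hybrid Monte Carlo updates, all these devices meet a common limit. Let $w$ be the weight, normalized to have mean one, and let $W=\log(1+\mathrm{Var}(w))$, the diagnostic that Neal uses in his regression example. Suppose that a run makes $n$ accept/reject decisions on symmetric proposals, and draws $D$ Gaussian momentum variables in all. If annealing lowers the entropy by $\Delta>W$, then

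$$
\frac nc+\frac D2+S\ \ge\ \frac{(\Delta-W)^2}{W},
\qquad c=\min_{t>0}\frac{2\sinh t}{t^2}=1.8105\ldots \tag{1}
$$

Here $S=0$ for a uniform start, and $S=K$ for a Gaussian start in $K$ dimensions. When $\Delta$ is proportional to $K$, bounded variance therefore requires order $K^2$ Metropolis updates, or order $K$ hybrid Monte Carlo trajectories. The underlying reason is that a Metropolis update in equilibrium changes the log density by only a bounded amount in mean square, as Caracciolo, Pelissetto, and Sokal (1994) observed. The difficulty is to use this far from equilibrium, and without losing a constant.

Section 2 defines the schemes considered. Section 3 bounds the moments of their weights, and Section 4 deduces (1), along with a bound on the probability of getting a reasonable estimate. Sections 5 and 6 find the least variance for binary spin systems. The examples in Section 7 show that the coefficients of $n$ and $D$ in (1) are sharp, and that symmetry of the proposals is needed. Earlier work is discussed in Section 8, and the scope of the results in Section 9.

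## 2 The annealing schemes considered

All densities are normalized, and are taken with respect to a $\sigma$-finite measure $\lambda$. I number the distributions in the order they are visited, which is the reverse of Neal's order. The starting density $p_0$ and the intermediate densities $p_1,\ldots,p_n$ are positive. The target, $p=p_{n+1}$, is arbitrary. We draw $x_0$ from $p_0$, generate $x_j$ from $x_{j-1}$ using a transition $T_j$, and set

$$
w=\prod_{j=0}^n\frac{p_{j+1}(x_j)}{p_j(x_j)}. \tag{2}
$$

The average of $w$ over independent runs is the usual estimate of the ratio of normalizing constants, divided by its true value. The $p_j$ and $T_j$ are fixed before the run, but may depend on the target in any way. Several updates for one distribution are represented by repeating it.

A *Metropolis update* for $p_j$ proposes $y$ from a kernel $Q(x,dy)$ for which $\lambda(dx)Q(x,dy)$ is symmetric. It accepts with any probability $A(x,y)$ satisfying $p_j(x)A(x,y)=p_j(y)A(y,x)$. Random-walk updates and Gibbs updates of a binary variable are of this form.

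More generally, $T_j$ may draw a vector $v$ from the standard Gaussian density $\phi$ in $d_j$ dimensions, perform a Metropolis update for $p_j(x)\phi(v)$, and discard $v$. Symmetry then refers to the product of $\lambda$ and Lebesgue measure. This covers hybrid Monte Carlo with full momentum refreshment, any trajectory length, and any position-independent mass matrix, since its proposal is a volume-preserving involution. The Metropolis-adjusted Langevin method is a special case. Put $D=\sum_j d_j$. Random numbers used within a symmetric proposal are not counted, so random-walk updates have $d_j=0$.

For $\alpha>0$, $\alpha\ne1$, define

$$
W_\alpha=\frac{\log E[w^\alpha]}{\alpha-1},
$$

so that $W=W_2$. To follow this quantity through a run, let $w_j$ be the product of the first $j$ factors in (2), and define a function $g_j$ by

$$
E[w_j^\alpha;\ x_j\in dx]=p_j(x)^\alpha g_j(x)^{1-\alpha}\lambda(dx).
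$$

Then $g_0=p_0$. Including the next factor of the weight replaces $p_j$ by $p_{j+1}$ in this expression, and leaves $g_j$ alone. In particular,

$$
E[w^\alpha]=\int p^\alpha g_n^{1-\alpha}\,d\lambda. \tag{3}
$$

Since $T_j$ is reversible with respect to $p_j$, its effect is given by

$$
(g_j/p_j)^{1-\alpha}=T_j\big[(g_{j-1}/p_j)^{1-\alpha}\big]. \tag{4}
$$

Equation (3) is the formula for simple importance sampling from $g_n$, except that $g_n$ need not integrate to one. We will see that a Metropolis update cannot make $g$ more concentrated without losing some of its mass. (For $\alpha>1$, an infinite conditional moment corresponds to $g=0$. The inequalities below extend to this case by taking limits.)

## 3 A bound on the moments of the weights

Let $H_a(p)=(1-a)^{-1}\log\int p^a\,d\lambda$ be the Rényi entropy. Fix $r>1$ with $\int p_0^r\,d\lambda<\infty$, and set

$$
q=\frac r{1-\alpha},\qquad
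s=\frac{q-r}{q-1}=\frac{\alpha r}{r-1+\alpha},\qquad
\kappa=\frac{(r-1)^2}{2\alpha c}.
$$

Either $q<0$ or $q>1$, and $0<s<r$. I will prove that *every scheme of Section 2 satisfies*

$$
rW_\alpha\ \ge\ (r-1)\big[H_r(p_0)-H_s(p)\big]
-\frac{(r-1)^2}{2\alpha}\Big(\frac nc+\frac D2\Big). \tag{5}
$$

**Reduction to two states.** The main step is to show that a Metropolis update multiplies $\int g^r d\lambda$ by at most $e^\kappa$. Write $h=(g/p_j)^{1-\alpha}$, so that $g^r=p_j^rh^q$. By (4), the update replaces $h(x)$ by

$$
\int Q(x,dy)\,\big[h(x)+A(x,y)(h(y)-h(x))\big].
$$

The $q$th power is convex, so Jensen's inequality lets us move it inside this integral. By the symmetry of $\lambda(dx)Q(x,dy)$, it is then enough to prove the bound for the sum of the contributions of $(x,y)$ and $(y,x)$.

Label the pair so that $p_j(y)=u\,p_j(x)$, with $u=e^{-t}\le1$. Then $A(x,y)=uA(y,x)$. The sum is convex in $A(y,x)$, and the bound is trivial when this is zero, so we may take it to be one. With $z=h(y)/h(x)$, what we need is

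$$
(1-u+uz)^q+u^r\ \le\ e^\kappa(1+u^rz^q). \tag{6}
$$

**The two-state inequality.** By convexity, the left side of (6) is at most $1+uz^q$, which is at most $e^{(r-1)t}(1+u^rz^q)$. This settles the case $(r-1)t\le\kappa$.

Assume now that $(r-1)t>\kappa$, and put $\zeta=st+\kappa/(q-1)$. This is clearly positive when $q>1$. When $q<0$ it equals $((r-q)t-\kappa)/(1-q)$, and is again positive. Convexity, with weights $1-e^{-\zeta}$ and $e^{-\zeta}$, gives

$$
(1-u+uz)^q\le(1-e^{-\zeta})^{1-q}(1-u)^q+e^\kappa u^rz^q.
$$

Writing $\Phi(x)=\log(1-e^{-x})$, we see that (6) will follow from

$$
(1-q)\Phi(\zeta)+q\Phi(t)-\Phi(rt+\kappa)\ \le\ \kappa. \tag{7}
$$

Consider the functional

$$
J[f]=f(r)+(q-1)f(s)-qf(1).
$$

It vanishes on affine functions, and exactly one of its three coefficients is negative, so it is non-negative on convex functions. Direct calculation gives $J[1/(2a)]=(r-1)^2/(2\alpha r)$. Hence

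$$
f''(a)\le Mr/a^3\ \text{ on }(0,r]
\quad\Longrightarrow\quad J[f]\le M\frac{(r-1)^2}{2\alpha}. \tag{8}
$$

Take $f(a)=-\Phi(at)$. Using the definition of $c$, and then the fact that $a\coth(at/2)$ increases with $a$,

$$
f''(a)=\frac{t^2}{4\sinh^2(at/2)}
\le\frac{\coth(at/2)}{ca^2}
\le\frac{r\coth(rt/2)}{ca^3}.
$$

So $J[f]\le\kappa\coth(rt/2)=\kappa+2\kappa\Phi'(rt)$. The left side of (7) equals

$$
J[f]-\int_0^\kappa\Big[\Phi'\Big(st+\frac\eta{q-1}\Big)+\Phi'(rt+\eta)\Big]d\eta.
$$

The function $\Phi'(x)=1/(e^x-1)$ is convex and decreasing. Its argument here, averaged over $\eta$ and over the two terms, is

$$
rt-\frac q{2(q-1)}\Big((r-1)t-\frac\kappa2\Big)\ \le\ rt.
$$

The integral is therefore at least $2\kappa\Phi'(rt)$. This proves (7), and hence (6).

**Momentum variables and the final weight.** For any density $p$ and any $g\ge0$, Hölder's inequality gives

$$
\frac r{\alpha-1}\log\int p^\alpha g^{1-\alpha}
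\ \ge\ -(r-1)H_s(p)-\log\int g^r. \tag{9}
$$

For $\alpha>1$, apply it to $p^s=(p^\alpha g^{1-\alpha})^{s/\alpha}(g^r)^{1-s/\alpha}$. For $\alpha<1$, apply it to $p^\alpha g^{1-\alpha}=(p^s)^{\alpha/s}(g^r)^{1-\alpha/s}$.

Drawing $v$ replaces $g(x)$ by $g(x)\phi(v)$, which multiplies $\int g^r$ by $e^{-(r-1)H_r(\phi)}$. Let $\tilde g(x,v)$ be the result of the Metropolis update that follows. Discarding $v$ produces the function $g_j$ with $g_j(x)^{1-\alpha}=\int\phi^\alpha\tilde g^{1-\alpha}dv$. Applying (9) in the variable $v$,

$$
g_j(x)^r\le e^{(r-1)H_s(\phi)}\int\tilde g(x,v)^r\,dv.
$$

Now $H_a(\phi)=(d_j/2)[\log2\pi+(\log a)/(a-1)]$, so by (8) with $M=1$,

$$
(r-1)\big[H_s(\phi)-H_r(\phi)\big]=\frac{d_j}2J[-\log]
\le\frac{d_j}2\,\frac{(r-1)^2}{2\alpha}.
$$

Adding the contributions of all the transitions,

$$
\log\int g_n^r\le-(r-1)H_r(p_0)+\frac{(r-1)^2}{2\alpha}\Big(\frac nc+\frac D2\Big).
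$$

Together with (3) and (9), this proves (5).

## 4 Efficiency of annealed importance sampling

Suppose that the Shannon entropies $H(p_0)$ and $H(p)$ are finite, and put $\Delta=H(p_0)-H(p)$. Suppose also that, for some $S\ge0$,

$$
H_{1+\epsilon}(p_0)\ge H(p_0)-S\epsilon/4\qquad\text{for all }\epsilon>0. \tag{10}
$$

A Gaussian in $K$ dimensions satisfies this with $S=K$, because $\log(1+\epsilon)\ge\epsilon-\epsilon^2/2$. A density that is constant with respect to $\lambda$ satisfies it with $S=0$. The latter case includes any Bayesian problem in which we start from the prior and use proposals that are reversible for the prior. We then take $\lambda$ to be the prior, and $\Delta$ is the Kullback–Leibler divergence of the posterior from the prior.

Call $B=n/c+D/2+S$ the *budget* of a run. Take $\alpha=2$ and $r=1+\epsilon$ in (5). Since $s>1$, we have $H_s(p)\le H(p)$, and so

$$
W\ge\epsilon(\Delta-W)-B\epsilon^2/4.
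$$

Maximizing over $\epsilon$ gives $BW\ge(\Delta-W)^2$ whenever $W<\Delta$, which is (1).

Using many short runs does not evade this bound. The average, $\bar w$, of $N$ independent weights has variance $(e^W-1)/N$. *If $B\ge1$ and $\Delta\ge9$, then*

$$
\mathrm{Var}(\bar w)\ \ge\ \frac{\Delta^2}{NB}. \tag{11}
$$

To see this when $W\ge\Delta-4$, note that $e^W-1\ge\Delta^2$. When $W<\Delta-4$, combine (1) with $e^W-1\ge We^{W/2}$, and use the fact that $e^{W/2}(\Delta-W)^2$ increases with $W$ over this range.

A large variance could be due to events too rare to matter in practice, but here the estimate itself fails. Let $U$ be a set with target probability at least $1-\delta>0$, and suppose that $\Delta_U=H(p_0)-\log\lambda(U)$ is positive. *Then*

$$
P(\bar w\ge1/2)\ \le\ 4\delta+2\sqrt N\exp\Big(-\frac{\Delta_U^2}{8B+4\Delta_U}\Big). \tag{12}
$$

For the proof, replace the target by $p$ conditioned on $U$, whose Rényi entropies are at most $\log\lambda(U)$. For this target, (5) and (10) give $(1+\epsilon)W_{1/2}\ge\epsilon\Delta_U-B\epsilon^2$. Choosing $\epsilon=\Delta_U/(2B)$ yields $W_{1/2}\ge\Delta_U^2/(4B+2\Delta_U)$.

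Now split $\bar w$ into the parts contributed by runs that end outside $U$ and inside $U$. The first part has mean at most $\delta$. Since square roots are subadditive, the square root of the second part has mean at most $\sqrt N e^{-W_{1/2}/2}$. Applying Markov's inequality to the event that either part reaches $1/4$ gives (12).

## 5 The least variance for binary spin systems

For spin systems we can find the optimum for each target. Let $p_0$ be uniform on $\{0,1\}^K$, let $p$ be any target probability function, and put

$$
I(x)=\max\{0,\ \log(2^Kp(x))\}.
$$

Let $V_n(p)$ be the infimum of $1+\mathrm{Var}(w)$ over all schemes with $n$ Metropolis updates, $D=0$, and $\lambda$ uniform. *If $K\to\infty$ with $n/K^2$ confined to a compact subset of $(0,\infty)$, then, uniformly in $p$,*

$$
V_n(p)=\Big(E_p\Big[\exp\frac{c\,I(x)^2}{2n}\Big]\Big)^2+o(1). \tag{13}
$$

*The same formula holds if every proposal must flip at most one spin.*

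The optimum thus depends only on the list of target probabilities, and not on which states have them. In particular, it is unaffected by isolated modes. I prove the lower bound here, and the upper bound in the next section.

From now on $\alpha=2$. On a pair with $p_j(y)=u\,p_j(x)$ and $A(y,x)=1$, equation (4) gives the new values

$$
\hat g_x=\frac{g_x}m,\qquad \hat g_y=ug_x,
\qquad\text{where } z=\frac{ug_x}{g_y},\quad m=1-u+uz. \tag{14}
$$

The mass lost is

$$
g_x+g_y-\hat g_x-\hat g_y=g_x\,\frac{u(1-u)(z-1)^2}{zm}\ \ge\ 0. \tag{15}
$$

For the rest of this section, normalize $\lambda$ to be a probability measure. Then $g_0=1$. Equation (15) and the reduction to two states show that $\int g_j\,d\lambda\le1$, so $g_j\le2^K$.

Fix $\delta>0$. For $\delta n\le\tau\le(1+\delta)n$, define

$$
\psi(\ell)=c\max(0,\ell)^2/\tau,\qquad F(g)=F_\tau(g)=g\,e^{\psi(\log g)}.
$$

The function $F$ is increasing and convex. For $g\le2^{K+1}$, which covers all the values used below, $\psi'=O(1/K)$ and $\psi''=O(1/K^2)$. I claim that

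$$
F(\hat g_x)+F(\hat g_y)\le
\sum_{i\in\{x,y\}}F(g_i)\Big[1+\frac{\psi'(\log g_i)^2}{4c}+O(K^{-3})\Big]. \tag{16}
$$

If $u=1$, the two values are merely exchanged. If $z\ge1$, neither their maximum nor their sum increases, and (16) follows by convexity.

Otherwise, hold $g_x$ and $u=e^{-t}$ fixed, and write $z=e^{-\xi}$, so that $g_y=ue^\xi g_x$. Let $\Gamma(\xi)$ be the increase in $F(g_x)+F(g_y)$ caused by the update. Then $\Gamma(0)=0$, and

$$
\Gamma'(\xi)=g_yF'(g_y)\Big[\frac{z^2}{m^2}\,\frac{F'(\hat g_x)}{F'(g_y)}-1\Big].
$$

For $\xi\ge0$ we have $m/z\ge e^{(1-u)\xi}$ and $\hat g_x/g_y\le e^t$. The bracket is therefore at most $e^{\beta t-2(1-u)\xi}-1$, where $\beta$ is any bound on the derivative of $\log F'(e^\ell)$ for $\ell\le\log\hat g_x$. This derivative is $\psi'+O(K^{-2})$.

We can always use a value $\beta_0=O(1/K)$, which shows that $\Gamma$ is non-increasing beyond $\xi_0=\beta_0(1+t)$. For $\xi\le\xi_0$, we have $\log(\hat g_x/g_x)\le u\xi\le\beta_0$, so we can use $\beta=\psi'(\log g_x)+O(K^{-2})$. With $g^*=\min(g_y,\ ue^{\xi_0}g_x)$, it follows that

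$$
\Gamma\le g^*F'(g^*)\int_0^\infty\big(e^{\beta t-2(1-u)\xi}-1\big)_+\,d\xi
\le g^*F'(g^*)\,\frac{\beta^2t^2e^{\beta t}}{4(1-u)}.
$$

Now $g^*F'(g^*)=(1+O(1/K))F(g^*)$, and $F(g^*)\le ue^{O((1+t)/K)}F(g_x)$. Since $u/(1-u^2)=1/(2\sinh t)$,

$$
\frac\Gamma{F(g_x)+F(g^*)}
\le\frac{\beta^2}4\,\frac{t^2e^{O((1+t)/K)}}{2\sinh t}
\le\frac{\psi'(\log g_x)^2}{4c}+O(K^{-3}),
$$

uniformly in $t$.

It remains to replace $\psi'(\log g_x)$ by $\psi'(\log g^*)$ in the term multiplying $F(g^*)$. This costs nothing if $g^*\ge g_x$. Otherwise it costs $O(K^{-3})F(g^*)\log(g_x/g^*)$, which is $O(K^{-3})F(g_x)$ because $F(g)/g$ is non-decreasing. Increasing $g^*$ to $g_y$ now gives (16).

The function $h\mapsto F(p_j/h)$ is convex, so the reduction to two states extends (16) to every Metropolis update. Also, $\psi'(\ell)^2/(4c)$ is no larger than the increase in $\psi(\ell)$ when $\tau$ is replaced by $\tau-1$. Hence

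$$
\int F_{\delta n+j}(g_j)\,d\lambda\le(1+O(K^{-3}))\int F_{\delta n+j-1}(g_{j-1})\,d\lambda.
$$

The integral starts at one, and so ends at no more than $1+O(1/K)$. By (3) and the Cauchy–Schwarz inequality, with $\tau=(1+\delta)n$,

$$
\big(E_p[e^{\psi(\log g_n)/2}]\big)^2\le(1+O(1/K))\,E[w^2].
$$

The right side of (13) is bounded, so we may assume that $E[w^2]$ is bounded. By (3) and Markov's inequality, the target density then exceeds $e^{\sqrt K}g_n$ only on a set of target probability $O(e^{-\sqrt K})$. Off this set, $\psi(\log g_n)\ge cI^2/\tau-o(1)$. Letting $\delta$ go to zero proves the lower bound in (13).

## 6 A scheme that attains the least variance

The minimum defining $c$ occurs at $t_*=1.915\ldots$, so an update is most efficient on a pair of states whose probabilities differ by a factor of about $6.8$. The scheme below repeatedly rearranges the states so that nearly all its work is done on such pairs.

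In this section $\lambda$ is counting measure. Each proposal exchanges the ends of some disjoint edges of the cube. Because $p_j$ is arbitrary, we can choose its ratio on each of these edges freely, and so can work on disjoint subcubes simultaneously. Say that a sequence of updates *takes $\mu$ to $\nu$ with loss $\ell$* if $g\ge\mu$ beforehand implies $g\ge e^{-\ell}\nu$ afterward. The recursion (4) is monotone and homogeneous, so losses add.

**Three elementary moves.** First, any permutation of $\{0,1\}^b$ is a product of $2b-1$ involutions, each of which changes only one coordinate (Beneš 1964). By (14) with $u=1$, we can therefore permute the values of $g$ in $2b-1$ updates, with no loss.

Second, by (4), a Gibbs update on an edge takes proportions $(1-\theta,\theta)$ to $(1-\theta',\theta')$ with loss

$$
\log\Big(1+\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\Big). \tag{17}
$$

Write $\theta=\sin^2\varphi$. A step of size $\eta$ in $\varphi$ has loss at most $4\sin^2\eta\,\sin^2(2\varphi+\eta)/\sin^22\varphi$. This is at most $16\eta^2$ when $\varphi$ is at least $|\eta|$ away from $0$ and $\pi/2$. Also, $|\theta'-\theta|\ge\sin^2(\varphi'-\varphi)$. So $k$ equal steps in $\varphi$ take $\theta$ to any $\theta'\in(0,1)$ with loss at most

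$$
4\pi^2|\theta'-\theta|/k, \tag{18}
$$

once $k$ exceeds a threshold that depends only on the starting value, $\theta$.

Third, suppose that $g_y/g_x=\rho=e^{-t}<1$, and use (14) with $u=\rho+\eta$. The new ratio is $\rho+(1+\rho)\eta+O(\eta^2)$, so $\theta=\rho/(1+\rho)$ changes by $\eta/(1+\rho)+O(\eta^2)$. By (15), the loss is $(1-\rho)\eta^2/(\rho(1+\rho))+O(|\eta|^3)$. Any sufficiently small change $\delta$ in $\theta$ can thus be made with loss

$$
2\sinh(t)\,\delta^2+O(|\delta|^3), \tag{19}
$$

uniformly for $t$ near $t_*$.

**A distance between distributions.** For positive distributions $\mu$ and $\nu$ on $\{0,1\}^b$, let $d(\mu,\nu)$ be the infimum of those $R>0$ such that, for all large $k$, some $k$ updates take $\mu$ to $\nu$ with loss $R^2/k$. Sharing updates in proportion to distance shows that $d$ obeys the triangle inequality. Permuting the states costs no distance.

If $\mu$ and $\nu$ have the same marginal on all spins but one, then

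$$
d(\mu,\nu)\le2\pi\|\mu-\nu\|^{1/2}, \tag{20}
$$

where $\|\cdot\|$ denotes total variation distance. To see this, apply (18) to every edge in that direction. The resulting lower bound on $g$ is within $O(1/k)$ of $\nu$, and has total mass at least $1-4\pi^2\|\mu-\nu\|/k$. It can be made proportional to $\nu$ by $2^b-1$ transfers of size $O(1/k)$ between pairs of states. Each transfer needs two permutations and one Gibbs update, and has loss $O(k^{-2})$ by (17).

Suppose next that $\mu$ and $\nu$ have the same marginal outside a set of $a$ spins. Subtract $\min(\mu,\nu)$ from both, and average the remainders over these spins, one spin at a time. Both remainders arrive at the same measure. Adding back $\min(\mu,\nu)$ gives a path of $2a$ steps of the kind covered by (20), so that $d(\mu,\nu)\le4\pi a\|\mu-\nu\|^{1/2}$.

In general, let $\bar\mu$ and $\bar\nu$ be the marginals outside the $a$ spins. Changing first this marginal, and then the conditional distribution of the $a$ spins, gives

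$$
d(\mu,\nu)\le4\pi b\|\bar\mu-\bar\nu\|^{1/2}+4\pi a. \tag{21}
$$

It follows that product distributions of equal entropy are close. Precisely, *if two product distributions on $b$ spins have marginal probabilities in a fixed finite subset of $(0,1)$, and both have entropy $hb+O(1)$ bits for a fixed $0<h<1$, then their distance is $o(b)$.*

To show this, put $a=\lceil b^{2/3}\rceil$ and $j=\lfloor hb-3a/4\rfloor$. By Chebyshev's inequality, each distribution puts mass $1-o(1)$ on states with probabilities between $2^{-j-a}$ and $2^{-j-a/2}$. Deal these states cyclically, in decreasing order of probability, into $2^j$ groups. Each group receives at most $2^a$ states, and the masses of the groups differ by at most $2^{-j-a/2}$. Permute the states so that the first $j$ spins give the group, the next $a$ give the position within it, and the rest are zero. The marginals of the two distributions outside these $a$ spins now differ by $o(1)$, and (21) applies.

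**Merging a block of spins.** Let $\mathrm{Ber}(\theta)$ be the distribution of a spin that equals one with probability $\theta$, and let $H(\theta)$ be its entropy. We have $H'(\theta)=t$ when $\theta=1/(1+e^t)$. Given $\epsilon>0$, equation (19) therefore lets us choose $\theta_1>\theta_2$ near $1/(1+e^{t_*})$ with

$$
d(\mathrm{Ber}(\theta_1),\mathrm{Ber}(\theta_2))
\le(\sqrt c+\epsilon)\,[H(\theta_1)-H(\theta_2)]. \tag{22}
$$

Fix a small $\eta>0$. Choose $1/2-\eta=\eta_0>\cdots>\eta_M=\eta$ with equally spaced entropies, and write the spacing as $\gamma[H(\theta_1)-H(\theta_2)]$. When $M$ is large, $\gamma$ is small, and there are $\sigma_i\in(0,1/2)$ satisfying

$$
\gamma H(\theta_1)+(1-\gamma)H(\sigma_i)=H(\eta_i).
$$

We go from $\mathrm{Ber}(\eta_i)^b$ to $\mathrm{Ber}(\eta_{i+1})^b$ in three stages:

1. Move to the product distribution having $\lfloor\gamma b\rfloor$ spins with parameter $\theta_1$, and the rest with parameter $\sigma_i$.
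2. Change each $\theta_1$ to $\theta_2$, using (22).
3. Move to $\mathrm{Ber}(\eta_{i+1})^b$.

The first and third stages preserve the entropy to within $O(1)$, and so have distance $o(b)$. Summing over $i$, and using (20) to reach $\eta_0$ from $1/2$, we find that the distance from the uniform distribution to $\mathrm{Ber}(\eta)^b$ is at most

$$
(\sqrt c+\epsilon)\,b\log2+2\pi b\sqrt\eta+o(b).
$$

Because (18) is uniform in its endpoint, a sequence of $k$ updates can continue to $\mathrm{Ber}(k^{-2})^b$ at the price of adding $2\pi b\sqrt\eta$ to this bound.

Take $\eta$ small, then $b$ large, and rename $\epsilon$. We have shown that *for every $\epsilon>0$ there is a $b$ such that, for all large $k$, some $k$ updates turn $g\ge1$ on $\{0,1\}^b$ into a function satisfying*

$$
g(0)\ge2^b\exp\Big(-\frac{(c+\epsilon)(b\log2)^2}k\Big),
\qquad g\ge k^{-2b}\ \text{ everywhere}. \tag{23}
$$

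**An arbitrary target.** Keep $\epsilon$ and $b$ fixed as $K$ grows, and put

$$
Z=E_p[e^{cI^2/(2n)}],\qquad \tilde p=p\,e^{cI^2/(2n)}/Z,
\qquad L=2^{\lceil K^{1/4}\rceil}.
$$

Call $x$ *heavy* if $\tilde p(x)\ge L2^{-K}$. For such an $x$, let $j(x)$ be the largest integer with $\tilde p(x)2^{-bj(x)}\ge L2^{-K}$. Since $\tilde p/p$ is bounded, $j(x)\,b\log2\le I(x)$ for large $K$.

Give each heavy $x$ a set $C_x$ of $2^{bj(x)}$ states, consisting of $x$ and of *spare* states having $\tilde p\le2^{1-K}$. These sets can be made disjoint, since their total size is at most $2^K/L$, while at least half of all states qualify as spare.

Define $\mu$ by spreading $\tilde p(x)$ evenly over $C_x$ for each heavy $x$, and by setting $\mu=\max(\tilde p,\ 2^{-K}/K)$ outside these sets. Then $\mu$ is positive, has total mass at most $1+1/K$, and is at most $2^bL2^{-K}$ everywhere.

We first produce $\mu$, up to a permutation. Deal the states cyclically, in decreasing order of $\mu$, into groups of size $L^2$. Each group has mass at most $(1+o(1))L^22^{-K}$. Assign each group to its own subcube of that size. Within each subcube, start from the uniform distribution, and give each spin in turn its required conditional distribution given the earlier spins, using (18) with $k=K$. This takes $O(K^{5/4})$ updates, and has loss $o(1)$.

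Next, permute the states so that each $C_x$ occupies a subcube, which is possible because their sizes are powers of two. Let $n'=n-o(K^2)$ be the number of updates left after reserving enough for one last permutation. When $j(x)>0$, divide the free spins of $C_x$ into $j(x)$ blocks of length $b$. Apply (23) to each block in turn, on the states where the earlier blocks are zero, with $k=\lfloor n'/j(x)\rfloor$. This $k$ tends to infinity uniformly in $x$.

The zero corner of the subcube ends with a value of at least $(1-o(1))\tilde p(x)e^{-(c+\epsilon)I(x)^2/n}$. Its other states retain at least a constant times $n^{-2b}L2^{-K}$, which exceeds $2^{1-K}$ for large $K$. The last permutation sends the corner to $x$, the other states of the subcube to the spare states, and all remaining states to their proper places. At every state we now have

$$
g_n\ge(1-o(1))\,\tilde p\,e^{-(c+\epsilon)I^2/n}.
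$$

By (3), $E[w^2]\le(1+o(1))\,Z\,E_p[e^{(c/2+\epsilon)I^2/n}]$. Since $I^2/n$ is bounded and $\epsilon$ is arbitrary, this completes the proof of (13).

## 7 Demonstrations on simple distributions

**Independent spins.** For the target $\mathrm{Ber}(\theta)^K$, with $\theta\ne1/2$ fixed, $I/K$ concentrates at $\Delta/K$. Equation (13) then says that the least value of $W$ is $c\Delta^2/n+o(1)$. The constant $c$ in (1) therefore cannot be increased.

For $\theta=0.1$, this optimum is about $0.245\,K^2/n$. By (17), annealing each spin separately, with Gibbs updates and equal steps in $\varphi$, gives about $0.860\,K^2/n$. Dependent intermediate distributions and better updates can together gain a factor of about 3.5 here, but no more.

**A Gaussian target.** Let $p_0$ be the standard Gaussian in $K$ dimensions, and let the target have the same mean, with standard deviation $\sigma<1$ in each direction. Then $\Delta=K\log(1/\sigma)$. Give $p_j$ the variance $\gamma^j$, where $\gamma=\sigma^{2/(n+1)}$. Let $T_j$ use the involution

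$$
(x,v)\mapsto(\gamma^{j/2}v,\ \gamma^{-j/2}x),
$$

which is an exact Hamiltonian trajectory of a quarter period, followed by reversal of the momentum. It is always accepted, and the $x_j$ are independent. A Gaussian integral gives

$$
W=-\frac{(n+1)K}2\log\big(1-(1-\gamma)^2\big).
$$

With $n$ proportional to $K$, and $D=nK$, this is $2\Delta^2/D+o(1)$, which matches (1). The coefficient of $D$ is therefore sharp as well. For this target, geometric spacing with independent draws, as analysed by Neal, is asymptotically optimal among all the schemes of Section 2 that draw $K$ momenta per transition.

**Neal's unimodal test.** That test anneals from a standard Gaussian in six dimensions to a Gaussian with standard deviation $0.1$, so that $\Delta=6\log10$ and $S=6$. It uses about 6000 random-walk updates per run, and reports a variance of 1.12 for the normalized weights. By (1), a true variance this low requires more than 400 updates. No redesign of the path, the schedule, or the symmetric proposals can save more than a factor of about 15.

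**Asymmetric proposals.** Let a variable start uniformly on three values, with target probabilities $(2/3,1/6,1/6)$. Use the one intermediate distribution $(1/2,1/4,1/4)$. From the first value, move to either of the others with equal probability, and from the others, move to the first. This is a Metropolis–Hastings update that is always accepted. The weight is $(3/2)(2/3)$ or $(3/4)(4/3)$, and so is always one.

Treating $K$ such variables in turn lowers the entropy by $(K/3)\log2$ in only $K$ updates, with zero variance. Hence (1) does not extend to all reversible transitions, even those that change one variable with a Hastings ratio between $1/2$ and $2$.

## 8 Relationship to earlier bounds

The closest earlier idea is that of Caracciolo, Pelissetto, and Sokal (1994). They show that a Metropolis update in equilibrium changes the log density by at most $8/e^2$ in mean square, however non-local its symmetric proposal may be, and they deduce a lower bound on autocorrelation times. It is natural to guess from this that annealing needs order $\Delta^2$ updates, and informal arguments of that kind, for hybrid Monte Carlo as well, are not new. Their theorem concerns a single stationary reversible chain, however, and they note that sequential updating is not covered. Inequality (5) applies to any sequence of updates, arbitrarily far from equilibrium, and bounds the importance weights themselves.

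The choice of annealing path has been studied under exact sampling by Gelman and Meng (1998) and by Grosse, Maddison, and Salakhutdinov (2013). Realistic transitions are treated by Beskos, Crisan, and Jasra (2014), by Guo, Tao, and Chen (2025), and by Patel, Campbell, and Bouchard-Côté (2027). The last authors obtain an $O(K^2)$ bound for random-walk updates on smooth, strongly log-concave targets. These analyses evaluate or improve particular families of schemes, and give no lower bound over all paths and proposals.

Lower bounds on oracle queries have been proved by Ge, Lee, and Lu (2020), and by Guo, Liu, Yang, Yin, and Zhang (2026). They apply to all algorithms, but only to the worst target in a class. The present bounds apply to one kind of algorithm, but to each target, even one that is completely known.

In physics, $-\log w$ is the dissipated work. Its minimization for Langevin diffusions was connected to optimal transport by Aurell, Mejía-Monasterio, and Muratore-Ginanneschi (2011), who also consider the variance of Jarzynski's estimator. Speed limits for jump processes bound the mean dissipation in continuous time (Shiraishi, Funo, and Saito 2018; Van Vu and Saito 2023), and Hamazaki (2022) gives speed limits for the entropy. Such results do not transfer directly to discrete steps. Lee, Lee, and Park (2024) show that the usual speed limit can fail in discrete time, and the scheme of Section 6 relies on permutations that move probability with no dissipation at all.

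The use of reversible computation to rearrange typical states is familiar from algorithmic cooling (Schulman and Vazirani 1999). I know of no previous appearance of the constant $c$ in this problem, or of formula (13).

## 9 Discussion

When the entropy falls by a fixed amount per component, and the start is uniform or Gaussian, the linear growth in the number of sweeps or trajectories that Neal found cannot be tuned away within the schemes of Section 2. Inequality (1) also offers a practical check. The entropy of the target is the log of its normalizing constant, minus the expected log of its unnormalized density, and annealing runs estimate both. One can therefore estimate an upper limit on what further tuning could save.

The bound may be far from attainable in practice. The scheme of Section 6 uses the whole table of target probabilities, and I make no claim that it can be computed efficiently. It shows that a stronger lower bound would have to restrict the intermediate distributions or the proposals further, or limit what is known about the target. The bound in (1) also says nothing when the entropy does not fall.

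Finally, the proof uses the weights of equation (2), and does not treat resampling. Methods that use other backward kernels, volume-changing maps, or general Hastings proposals also lie outside it. The three-state example shows that leaving the class of symmetric proposals can change the order of the cost, so it is in such directions that larger gains must be sought.
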